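\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tO}{\widetilde O}

\title{The Probabilistic Profitable Tour Problem\\ on lines and trees in optimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In routing problems with profits, a carrier chooses which customers to serve by weighing their prizes against the cost of reaching them. In the Probabilistic Profitable Tour Problem (PPTP), the choice is made in advance, each of the $n$ customers then requests service with a known probability, and the expected profit is to be maximized. Angelelli, Mansini and Rizzi showed that, on a line, the optimal solutions for all values of the unit travel cost can be described in $O(n^3)$ time. They later solved the problem on a tree, for a single value of the cost, in $O(n^2)$ time. We solve both problems in $O(n\log n)$ time. This is optimal for algebraic computation trees, even for a single cost and customers already sorted along a line. We also describe the optimal solutions for all costs on an arbitrary tree in $O(n^{5/3}\log^{O(1)}n)$ time. All the algorithms are exact and deterministic.
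\end{abstract}

\section{Introduction}

The Profitable Tour Problem (PTP) asks for a tour from a depot that maximizes the collected prizes minus the travel cost. It is NP-hard in general, and Angelelli et al.\ \cite{ABST14} study it on special networks, among them the line, where linear time suffices. On a tree, the parametric subtree algorithm of Carlson and Eppstein \cite{CE06} gives the optimal solutions for all values of the unit travel cost $c$ in $O(n\log n)$ time.

In the Probabilistic PTP (PPTP), the customers are selected before it is known which of them will request service. Zhang et al.\ \cite{ZWL17} propose a formulation and a heuristic for general graphs. Angelelli et al.\ \cite{AMR22} (see \cite{AMR23} for the journal version) consider the line. They prove that the optimal sets shrink as $c$ grows, and compute the whole optimal value function, with its optimal sets, in $O(n^3)$ time. Their method takes $n$ successive maxima of two piecewise linear functions. Each maximum can be taken in linear time, so we regard $O(n^2)$ as the bound to improve. In \cite{AMR25}, the same authors solve the PPTP on a tree, for a given cost, in $O(n^2)$ time. We know of no subquadratic algorithm for either problem.

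In this paper we determine the complexity of both. On a line we compute the solutions for all $c$ in $O(n\log n)$ time, and on a tree we compute a solution for a given $c$ in $O(n\log n)$ time. We prove that $\Omega(n\log n)$ operations are needed just to decide whether a positive profit is possible on a sorted line. Finally, we extend the main theorem of \cite{AMR22} from lines to trees: the solutions for all $c$ can be found in $\tO(n^{5/3})$ time, less than was previously needed for one value. Here $\tO$ hides a fixed power of $\log n$. As in the earlier bounds, each arithmetic operation or comparison has unit cost.

Several ingredients come from earlier work. The recursion on the line is that of \cite{AMR22}, and the description of a subtree by a convex function of an auxiliary parameter follows the approach of \cite{AMR25}. Balanced trees have been used to merge and transform piecewise linear functions by Shah and Farach-Colton \cite{SF02}, Carlson and Eppstein \cite{CE06} and Agarwal et al.\ \cite{APS10}. Our last algorithm uses the parametric search of Megiddo \cite{M83}. What makes these tools applicable is a rule that combines subtrees by fusing overlapping intervals, a local rule for adding a customer to a line, and a quadratic bound on the number of ways an optimal solution can use a path.

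Section \ref{sec:prop} develops the structure of the problem for a fixed cost, and Section \ref{sec:dep} lets the cost vary. The algorithms and the lower bound are in Section \ref{sec:alg}, and Section \ref{sec:concl} lists what remains open. Three proofs are deferred to the Appendix.

\section{Problem definition and structural properties}\label{sec:prop}

We are given a tree with $O(n)$ nodes, rooted at the depot, and a set $N=\{v_1,\dots,v_n\}$ of customers. They are placed at nodes at positive distance from the depot, and several may share a node. Customer $v_i$ has a prize $p_i>0$ and requests service with probability $\pi_i\in(0,1]$, independently of the others. We put $q_i=1-\pi_i$ and $Q(S)=\prod_{v_i\in S}q_i$.

For an edge $e$, let $\ell_e\ge0$ be twice its length and $N_e$ the set of customers below it. The edge is traveled if and only if a selected customer of $N_e$ requests service. Hence the expected revenue, distance and profit of $S\subseteq N$ are
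\[
R(S)=\sum_{v_i\in S}\pi_ip_i,\qquad
L(S)=\sum_e\ell_e\bigl(1-Q(S\cap N_e)\bigr),
\]
and $G(S,c)=R(S)-cL(S)$. For $c\ge0$, the problem is
\[
PPTP(N,c)=\max_{S\subseteq N}G(S,c).
\]
The \emph{line} of \cite{AMR22} is the case of a path with the depot at one end.

We first record a special case of the monotonicity theorem of Topkis \cite{T78}.

\begin{proposition}\label{P:mono}
Let $f_\beta(S)=\sum_{v_i\in S}g_i+\sum_h\beta_hQ(S\cap M_h)$, where the numbers $g_i$ and the sets $M_h$ are fixed and $\beta\ge0$. Then one maximizer of $f_\beta$ contains all the others. This largest maximizer can only lose elements when $\beta$ increases componentwise. (Proof in the Appendix.)
\end{proposition}

For the rest of this section $c$ is fixed. An instance can be assembled from single customers, each placed at its own root, by two operations. A \emph{join} identifies the roots of two instances. An \emph{extension} of cost $\delta=c\ell$ adds a new root above the old one, at round-trip distance $\ell\ge0$. After dropping subtrees without customers and combining consecutive extensions, we obtain in linear time a binary \emph{construction tree} with $n$ leaves. Each of its nodes stands for a single customer or for the join of its two children, followed by one extension.

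For an instance $I$ with profit function $G_I$, define
\[
\Phi_I(x)=\max_S\{G_I(S)+xQ(S)\},\qquad x\ge0.
\]
We encode this function by blocks. A \emph{block} $B$ is a nonempty set of customers together with a \emph{gain} $g>0$. We associate with it the numbers
\[
q=Q(B)<1,\qquad b=\frac{g}{1-q},\qquad a=qb<b.
\]
Two blocks \emph{overlap} if their intervals $[a,b]$ intersect. For a family $\mathcal B$ of disjoint blocks, let
\[
\Phi_{\mathcal B}(x)=\max_{J\subseteq\mathcal B}\{g(J)+xQ(J)\},
\]
where $g(J)$ is the sum of the gains in $J$ and $Q(J)$ is the product of their values $q$.

\begin{proposition}\label{P:order}
Let $J$ be a maximizer for $\Phi_{\mathcal B}(x)$, with $B'\in J$ and $B\in\mathcal B\setminus J$. Then $b\le a'$, and the inequality is strict if $J$ is the largest maximizer. In particular, if $\mathcal B$ is sorted by non-increasing $b$, every maximizer is a prefix.
\end{proposition}

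\begin{proof}
Let $z=xQ(J\setminus\{B'\})$. Removing $B'$ does not increase the value, so $g'+q'z\ge z$, that is, $z\le b'$. Adding $B$ does not increase it either, so $g+qq'z\le q'z$, that is, $b\le q'z$. The latter is strict for the largest maximizer. Thus $b\le q'z\le a'<b'$.
\end{proof}

We say that $\mathcal B$ \emph{represents} $I$ if $\Phi_{\mathcal B}=\Phi_I$ and every maximizer $J$, at every $x\ge0$, satisfies $G_I(\bigcup J)=g(J)$. Taking $x=0$ shows that $\bigcup\mathcal B$ is then an optimal set of $I$. A sorted family $B_1,\dots,B_s$ is \emph{separated} if no two consecutive blocks overlap, that is, if $a_j>b_{j+1}$ for all $j<s$. For such a family we write $Q_j=Q(B_1)\cdots Q(B_j)$, with $Q_0=1$.

\begin{proposition}\label{P:rules}
The following rules hold.
\begin{enumerate}
\item A single customer $v_i$ at the root is represented by the block $\{v_i\}$ with gain $\pi_ip_i$.
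\item If $\mathcal B_1$ and $\mathcal B_2$ represent $I_1$ and $I_2$, then $\mathcal B_1\cup\mathcal B_2$ represents their join.
\item A family still represents $I$ after two overlapping blocks are \emph{fused}, that is, replaced by their union with the sum of their gains.
\item Let a separated family represent $I$. Replace each $b_j$ by $b_j-\delta Q_{j-1}$, adjust the gains accordingly, and discard the blocks whose new value is not positive. The discarded blocks form a suffix. The remaining family is separated and represents the extension of $I$ of cost $\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Point 1 is immediate.

For point 2, the function of the join is
\[
\max_{S_1,S_2}\{G_{I_1}(S_1)+G_{I_2}(S_2)+xQ(S_1)Q(S_2)\}.
\]
Maximizing first over $S_1$, we may replace $I_1$ by $\mathcal B_1$. Exchanging the maxima, we may then replace $I_2$ by $\mathcal B_2$. If $J_1\cup J_2$ is a maximizer at $x$, then $J_1$ is a maximizer for $\mathcal B_1$ at $xQ(J_2)$, so $G_{I_1}(\bigcup J_1)=g(J_1)$. The same holds for $J_2$.

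For point 3, Proposition \ref{P:order} shows that the largest maximizer contains both blocks or neither. So fusion preserves the maximum, and each new maximizer corresponds to an old one.

For point 4, separation implies that $Q_{j-1}>0$ for $j\le s$, and that the numbers $\xi_j=b_j/Q_{j-1}$ strictly decrease. The value of the $j$-th prefix minus that of the previous one is
\begin{equation}\label{eq:prefix}
(Q_{j-1}-Q_j)(\xi_j-x).
\end{equation}
The update subtracts $\delta$ from every $\xi_j$. Hence it discards a suffix, and by \eqref{eq:prefix} the old maximum at $x+\delta$ is attained by a surviving prefix. The new gains are $g'_j=g_j-\delta(Q_{j-1}-Q_j)$, so every surviving prefix $J$ has
\[
g'(J)=g(J)-\delta(1-Q(J)).
\]
The extension changes the profit of every set $S$ in the same way, by $-\delta(1-Q(S))$. Therefore the new family and the extended instance both have the function $\Phi_I(x+\delta)-\delta$. Each new maximizer at $x$ is an old maximizer at $x+\delta$, so its gain equals its profit. Finally, $a_j$ and $b_{j+1}$ both decrease by $\delta Q_j$, which preserves separation.
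\end{proof}

It follows that every instance is represented by a separated family. By \eqref{eq:prefix}, the linear pieces of $\Phi_I$ correspond exactly to the prefixes of that family, so there are at most $n+1$ of them.

The last property of this section is needed only for Theorem \ref{T:all}. A \emph{segment} is a sequence of blocks $1,\dots,m$, listed from the top down, with an extension of cost $\delta_t\ge0$ immediately above block $t$. For $S\subseteq[1,k]$, let
\[
U_k(S)=\sum_{t=1}^k\delta_tQ(S\cap[t,k]),\qquad X_k(S,x)=xQ(S)+U_k(S).
\]
A join with one block turns $\Phi(x)$ into $\max\{\Phi(x),g+\Phi(qx)\}$. So placing the segment above an instance with function $\Phi$ gives the function
\begin{equation}\label{eq:seg}
\max_{S\subseteq[1,m]}\{g(S)+\Phi(X_m(S,x))\}-\sum_{t=1}^m\delta_t.
\end{equation}
Let $\Sigma_k(x,y)$ be the largest maximizer of $g(S)+yX_k(S,x)$ over $S\subseteq[1,k]$, which exists by Proposition \ref{P:mono}. Let $\mathcal F_k=\{\Sigma_k(x,y):x,y\ge0\}$.

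\begin{proposition}\label{P:count}
For every segment, $|\mathcal F_k|\le1+k+\binom k2$. (Proof in the Appendix.)
\end{proposition}

\section{Dependence on the unit cost}\label{sec:dep}

We now let $c$ vary, and write $S(c)$ for the largest optimal set. The structure found in \cite{AMR22} for the line carries over to trees.

\begin{proposition}\label{P:thr}
There are \emph{thresholds} $\tau_i\in(0,\infty)$ such that $S(c)=\{v_i:\tau_i\ge c\}$ and
\[
PPTP(N,c)=\sum_{i=1}^n\pi_ip_i\max\{0,1-c/\tau_i\}.
\]
The corner points of this function are the thresholds. At any other $c$, the set $S(c)$ is the only optimal set.
\end{proposition}

\begin{proof}
By Proposition \ref{P:mono}, $S(c)$ shrinks as $c$ grows. For small $c$ the only optimal set is $N$, and for large $c$ it is $\emptyset$. As $c'\uparrow c$, the set $S(c')$ is eventually constant. It then contains $S(c)$ and is optimal at $c$, so it equals $S(c)$. This gives the thresholds.

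The two sides of the formula are continuous, vanish for large $c$, and are linear with intercept $R(S(c))$ between thresholds. Hence they coincide. Inside a linear piece, every optimal set has revenue $R(S(c))$ and is contained in $S(c)$, so it equals $S(c)$.
\end{proof}

By the \emph{description} of $PPTP(N,c)$ we mean the sorted list of its pieces and corner points, with the customers that leave the optimal set at each corner. This is the output of \cite{AMR22}, with the nested sets stored by their differences. It has size $O(n)$ and can be obtained from the thresholds by sorting.

One threshold splits the problem in two, as in the decomposition method of Fujishige \cite{F80}.

\begin{proposition}\label{P:split}
Given $c^*>0$, let $N^+=\{v_i:\tau_i>c^*\}$, $Z=S(c^*)$ and $N^-=N\setminus Z$. The customers of $N^+$ keep their thresholds when all others are deleted. The customers of $N^-$ keep theirs when $Z$ is deleted and each $\ell_e$ is multiplied by $Q(Z\cap N_e)$.
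\end{proposition}

\begin{proof}
For $c>c^*$ we have $S(c)\subseteq N^+$, so $S(c)$ is the largest optimal set of the first instance. It equals $N^+$ when $c$ is close to $c^*$.

The profit of $S$ in the second instance is $G(S\cup Z,c)-G(Z,c)$. For $c\le c^*$ its largest optimal set is therefore $S(c)\setminus Z$. This set is empty at $c^*$, which also shows that all customers of that instance are at positive distance from the depot.
\end{proof}

We next consider the line, and add the customers in order of distance from the depot. Let $F(c)$ be the optimal value before an addition. Let the new customer $v$ have prize $p$, probability $\pi=1-q$ and round-trip distance $l$. Since $L(S\cup\{v\})=qL(S)+\pi l$, the new optimal value is, as in \cite{AMR22},
\[
F^+(c)=\max\{F(c),E(c)\},\qquad E(c)=F(qc)+\pi(p-lc).
\]
Let $F$ equal $A_j(c)=R_j-cL_j$ on $[t_j,t_{j+1}]$, with optimal set $S_j$, where
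\[
0=t_0<\dots<t_s<t_{s+1}=\infty,\qquad l\ge L_0>\dots>L_s=0.
\]
Put $E_i(c)=A_i(qc)+\pi(p-lc)$ and $d_{ij}=E_i-A_j$ for $i\le j$. The linear function $d_{ij}$ is positive at $0$ and non-increasing. Its root is
\[
\theta_{ij}=\frac{R_i-R_j+\pi p}{qL_i+\pi l-L_j}.
\]
The denominator vanishes only if $i=j=0$ and $L_0=l$, in which case we set $\theta_{00}=\infty$.

Consider the following \emph{walk}. It starts at $i=j=h$, where $h$ is the largest index with $t_h(l-L_h)\le p$. It then repeatedly makes the first applicable move below, and stops when neither applies:
\begin{itemize}
\item \emph{right move}: if $j<s$ and $\theta_{ij}\ge t_{j+1}$, increase $j$ by one;
\item \emph{left move}: if $i>0$ and $q\theta_{ij}\le t_i$, decrease $i$ by one.
\end{itemize}

\begin{proposition}\label{P:walk}
If the walk stops at $(i,j)$, then the pieces of $F^+$ are $E_0,\dots,E_i,A_j,\dots,A_s$. Its corner points are
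\[
t_1/q,\ \dots,\ t_i/q,\ \theta_{ij},\ t_{j+1},\ \dots,\ t_s,
\]
and its optimal sets are $S_0\cup\{v\},\dots,S_i\cup\{v\},S_j,\dots,S_s$. If $q=0$, then $i=0$.
\end{proposition}

\begin{proof}
We first show that both moves preserve the conditions
\begin{equation}\label{eq:inv}
t_j\le\theta_{ij}<\infty,\qquad q\theta_{ij}\le t_{i+1}.
\end{equation}
In a right move, $d_{i,j+1}$ agrees with $d_{ij}$ at $t_{j+1}$ and is smaller beyond it. Hence $t_{j+1}\le\theta_{i,j+1}\le\theta_{ij}$.

In a left move, $A_{i-1}\ge A_i$ on $[0,t_i]$ gives $d_{i-1,j}(\theta_{ij})\ge0$, so $\theta_{i-1,j}\ge\theta_{ij}$. Moreover $q\theta_{i-1,j}\le t_i$. This is trivial if $q=0$, and otherwise follows from $d_{i-1,j}(t_i/q)=d_{ij}(t_i/q)\le0$.

At the start, $d_{hh}(c)=\pi(p-c(l-L_h))$, so $\theta_{hh}\ge t_h$. If no right move applies, \eqref{eq:inv} already holds. Otherwise it holds after that first move. Indeed $t_{h+1}\le\theta_{h,h+1}<\infty$ as above, and for $q>0$ the choice of $h$ gives
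\[
d_{h,h+1}(t_{h+1}/q)=d_{h+1,h+1}(t_{h+1}/q)<0.
\]

When the walk stops, $\theta=\theta_{ij}$ therefore satisfies $t_j\le\theta<t_{j+1}$ and $t_i\le q\theta\le t_{i+1}$, with $t_i<q\theta$ unless $i=0$. Thus $E(\theta)=E_i(\theta)=A_j(\theta)=F(\theta)$. Each piece of $E-F$ is some $d_{i'j'}$ with $i'\le j'$, so $E-F$ is non-increasing. Hence $F^+=E$ on $[0,\theta]$ and $F^+=F$ on $[\theta,\infty)$.
\end{proof}

In summary, a new customer creates one corner point, and each move of the walk destroys one.

\section{Solution algorithms and their complexity}\label{sec:alg}

We store sequences in AVL trees and use the following bounds (see Blelloch et al.\ \cite{BFS16}). Search, insertion, deletion, splitting and concatenation take logarithmic time. The union of two sorted sequences of lengths $1\le r\le r'$ takes $O(r\log(1+r'/r))$ time.

These procedures access a tree only by opening a root into its entry and two subtrees, or by forming a new root from such parts. So the bounds remain valid if each node carries a summary of its subtree and a pending update, provided both can be handled in constant time. The update is passed to the children when the node is opened, and the summary is recomputed when a node is formed.

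\begin{algorithm}[!htbp]
\caption{\textsc{LineWalk}$(N)$}
\begin{algorithmic}[1]
\State Start with the single record $(t_0,R_0,L_0)=(0,0,0)$
\For{each customer, by non-decreasing distance from the depot}
\State Find $h$ and perform the walk, obtaining $(i,j)$
\State Replace records $i+1,\dots,j$ (possibly none) by $(\theta_{ij},R_j,L_j)$
\State Apply $(t,R,L)\mapsto(t/q,\,R+\pi p,\,qL+\pi l)$ to records $0,\dots,i$
\EndFor
\State \Return the sequence of records
\end{algorithmic}
\end{algorithm}

When $q=0$, line 5 concerns only record $0$, and leaves $t_0=0$ unchanged.

\begin{theorem}\label{T:line}
On a line, \textsc{LineWalk} computes the description of $PPTP(N,c)$ for all $c\ge0$ in $O(n\log n)$ time and $O(n)$ space.
\end{theorem}

\begin{proof}
Correctness follows from Proposition \ref{P:walk}. To recover the sets, keep with record $j\ge1$ a linked list of $S_{j-1}\setminus S_j$. The list of the new record consists of the new customer and the lists of the deleted records.

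Keep the records in an AVL tree, with subtree sizes as summaries and affine maps of $(t,R,L)$ as pending updates. Since $t_j(l-L_j)$ increases with $j$, one descent finds $h$. Line 5 needs one split, one pending update and one concatenation. So an iteration with $w$ moves takes $O((1+w)\log n)$ time. It deletes $w$ records and creates one, so there are at most $n$ moves in total.
\end{proof}

\begin{algorithm}[!htbp]
\caption{\textsc{TreeFuse}$(N,c)$}
\begin{algorithmic}[1]
\For{each node of the construction tree, from the bottom up}
\State Take the block of the leaf, or the union of the children's families
\State While two consecutive blocks overlap, fuse them and reinsert the result
\State Apply the extension by point 4 of Proposition \ref{P:rules}
\EndFor
\State \Return the customers in the blocks of the root
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:tree}
On a tree, \textsc{TreeFuse} computes an optimal set for a given $c$ in $O(n\log n)$ time and $O(n)$ space.
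\end{theorem}

\begin{proof}
Correctness follows from Proposition \ref{P:rules}. Store each family in an AVL tree sorted by non-increasing $b$, with ties broken by identifiers. A block holds $b$, $q$ and a linked list of its customers. The summary of a subtree consists of:
\begin{itemize}
\item the product $\bar Q$ of its values $q$;
\item the value $b$ of its first block and the value $a$ of its last block;
\item a flag telling whether $a_j\le b_{j+1}$ for two consecutive blocks in it.
\end{itemize}
It can be computed in constant time from the root block and the summaries of the children.

A pending update $\delta$ means that each $b$ in the subtree must decrease by $\delta$ times the product of the preceding values $q$ in that subtree. Such updates compose by addition. An update lowers the first $b$ by $\delta$ and the last $a$ by $\delta\bar Q$. It leaves the flag unchanged, because it preserves all differences $a_j-b_{j+1}$. To pass it down, give $\delta$ to the left child, lower the root's $b$ by $\delta\bar Q_{\rm left}$, and give $\delta\bar Q_{\rm left}q$ to the right child, where $q$ belongs to the root block.

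An extension is then one pending update and the removal of a suffix, in $O(\log n)$ time. Following the flags finds an overlapping pair in $O(\log n)$ time, and fusing it takes two deletions and one insertion. There are fewer than $2n$ extensions and fewer than $n$ fusions.

It remains to bound the unions. Since $(1+r'/r)^r\le\binom{r+r'}{r}$, a join of instances with $n_1$ and $n_2$ customers takes $O(\log\binom{n_1+n_2}{n_1})$ time. The product of these binomial coefficients over the construction tree is $n!$, so the total is $O(n\log n)$.
\end{proof}

Both bounds are optimal among algorithms that use arithmetic operations and comparisons. We use the theorem of Ben-Or \cite{B83}: an algebraic computation tree deciding membership in a subset of $\mathbb R^n$ with $K$ connected components has depth $\Omega(\log K)-O(n)$.

\begin{theorem}\label{T:lower}
Every algebraic computation tree deciding whether $PPTP(N,c)=0$ has depth $\Omega(n\log n)$. This holds even if $c=1$, all probabilities are $1/2$, and all customers lie at the same point of a line. The same bound applies to computing an optimal set or the description.
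\end{theorem}

\begin{proof}
Place the customers at distance $1/2$ from the depot and let $u_j=2^{1-j}$. Then
\[
2G(S,1)=\sum_{v_i\in S}p_i-\sum_{j=1}^{|S|}u_j.
\]
Let $p_{(1)}\ge\dots\ge p_{(n)}$ be the sorted prizes and $D_k=\sum_{j\le k}(u_j-p_{(j)})$. The optimal value is zero if and only if all $D_k\ge0$. Put $w_k=u_k+p_{(k)}$ and $w_{n+1}=0$. This sequence strictly decreases, and summation by parts gives
\[
\sum_ju_j^2-\sum_ip_i^2=\sum_{k=1}^nD_k(w_k-w_{k+1}).
\]
So the conditions $p>0$, $PPTP(N,1)=0$ and $\sum p_i^2=\sum u_j^2$ hold together exactly when all $D_k=0$, that is, when $p$ is a permutation of $u$. These vectors form a set with $n!$ components. The first and third conditions can be tested with $O(n)$ operations, so the second needs $\Omega(n\log n)$. An optimal set, or the description, gives the optimal value with $O(n)$ further operations.
\end{proof}

To treat all costs on a tree, we search for the median threshold. This requires a second algorithm for fixed $c$, whose comparisons can be grouped.

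Consider a procedure that carries its numbers as polynomials of bounded degree in $c$, and learns about $c$ only by testing their signs. It has \emph{work} $W$ and $D$ \emph{rounds} if it performs $W$ operations and its tests form $D$ batches, each determined by the outcomes of the earlier batches.

For example, all numbers in \textsc{TreeFuse} are affine in $c$, since they are only added, or multiplied and divided by quantities that depend on the probabilities alone. So \textsc{TreeFuse} has $O(n\log n)$ work and rounds. Proposition \ref{P:count} allows us to use far fewer rounds.

\begin{proposition}\label{P:rounds}
On a tree, there is a procedure with $\tO(n^{5/3})$ work and $\tO(n^{2/3})$ rounds that returns $PPTP(N,c)$ as an affine expression in $c$. (Proof in the Appendix.)
\end{proposition}

\begin{theorem}\label{T:all}
On a tree, the description of $PPTP(N,c)$ for all $c\ge0$ can be computed in $\tO(n^{5/3})$ time.
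\end{theorem}

\begin{proof}
Let $c^*$ be the $\lceil n/2\rceil$-th largest threshold. For $\gamma>0$, we have $\gamma\le c^*$ if and only if $|S(\gamma)|\ge\lceil n/2\rceil$. As its tests are affine, \textsc{TreeFuse} can be run at $\gamma-\varepsilon$ for an infinitesimal $\varepsilon>0$. By Proposition \ref{P:thr} it then returns $S(\gamma)$. Thus we can decide whether $\gamma\le c^*$ in $O(n\log n)$ time.

Following \cite{M83}, we run the procedure of Proposition \ref{P:rounds} at the unknown value $c^*+\varepsilon$. In each round, we sort the positive roots of the nonzero tested polynomials and locate $c^*$ among them by binary search. This determines all the signs in the batch. The roots can be kept implicitly: their degrees are bounded, so Sturm sequences compare them with each other and with given numbers in $O(1)$ operations. The simulation takes $\tO(W+Dn)=\tO(n^{5/3})$ time.

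Let $c_-$ be the largest root found that is at most $c^*$, or $0$ if there is none. Let $c_+$ be the smallest root above $c^*$, or $\infty$ if there is none. All $c\in(c_-,c_+)$ give the same test outcomes, so $PPTP(N,c)$ is affine on this interval. Since $c^*$ is a corner point, $c^*=c_-$.

Running \textsc{TreeFuse} at $c^*-\varepsilon$ and $c^*+\varepsilon$ gives the sets $Z$ and $N^+$ of Proposition \ref{P:split}. The customers of $Z\setminus N^+$ have the threshold
\[
c^*=\frac{R(Z)-R(N^+)}{L(Z)-L(N^+)}.
\]
The other thresholds are those of the two instances of Proposition \ref{P:split}. Each has at most $n/2$ customers, and their construction trees are obtained in $O(n)$ time. The running time satisfies $T(n)\le2T(n/2)+\tO(n^{5/3})$, which gives the claim.
\end{proof}

\section{Conclusions}\label{sec:concl}

The PPTP has complexity $\Theta(n\log n)$ on a line, for one cost or for all costs, and on a tree for one cost. Uncertain requests thus cost exactly a logarithmic factor over the linear-time deterministic problem on a sorted line. For all costs on a tree, a gap remains between $\Omega(n\log n)$ and $\tO(n^{5/3})$. Our bounds count arithmetic operations, and we have not determined the bit complexity of these problems.

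\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{P:mono}]
Adding $v_i\notin S$ to $S$ changes $f_\beta$ by
\[
g_i-(1-q_i)\sum_{h:\,v_i\in M_h}\beta_hQ(S\cap M_h).
\]
This is non-decreasing in $S$ and non-increasing in $\beta$. Let $S$ and $S'$ be maximizers for $\beta$ and $\beta'\ge\beta$, respectively. Adding the elements of $S'\setminus S$ one at a time gives
\[
f_\beta(S\cup S')-f_\beta(S)\ge f_{\beta'}(S')-f_{\beta'}(S\cap S')\ge0.
\]
So $S\cup S'$ maximizes $f_\beta$. The case $\beta'=\beta$ gives the first claim, and the general case gives the second.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:count}]
For $S=\Sigma_k(x,y)$, define
\[
x_t=X_{t-1}(S\cap[1,t-1],x)+\delta_t,\qquad y_t=yQ(S\cap[t+1,k]).
\]
Fixing the choices outside an interval $[u,v]$ shows that $S\cap[u,v]$ is the largest maximizer of
\[
g(J)+y_v\Bigl(x_uQ(J)+\sum_{t=u+1}^v\delta_tQ(J\cap[t,v])\Bigr),\qquad J\subseteq[u,v].
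\]
Let $S'=\Sigma_k(x',y')$, with the corresponding numbers $x'_t,y'_t$. We use three facts.

\begin{enumerate}
\item[a)] We have $t\in S$ if and only if $x_ty_t\le b_t$, and likewise for $S'$. This is the case $u=v=t$.

\item[b)] If neither of $S\cap[u,v]$ and $S'\cap[u,v]$ contains the other, then $(x_u-x'_u)(y_v-y'_v)<0$. Otherwise $(x_u,y_v)$ and $(x'_u,y'_v)$ would be comparable componentwise, and Proposition \ref{P:mono} would give an inclusion.

\item[c)] Let $i<j$, with $i\in S\setminus S'$ and $j\in S'\setminus S$, and let the two sets agree strictly between $i$ and $j$. Then $y_j>y'_j$.
\end{enumerate}

To prove c), let $\rho=Q(S\cap[i+1,j-1])$ and $\eta=\sum_{t=i+1}^j\delta_tQ(S\cap[t,j-1])\ge0$. Then
\[
x_j=\rho q_ix_i+\eta,\quad x'_j=\rho x'_i+\eta,\quad y_i=\rho y_j,\quad y'_i=\rho q_jy'_j.
\]
By a) at $i$,
\begin{align*}
x_jy_j&=q_ix_iy_i+\eta y_j\le b_i+\eta y_j,\\
x'_jy'_j&\ge x'_iy'_i+\eta y'_j>b_i+\eta y'_j.
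\end{align*}
By a) at $j$, we have $x_jy_j>b_j\ge x'_jy'_j$. Hence $\eta y_j>\eta y'_j$, which proves c).

Now list the symmetric difference of $S$ and $S'$ in increasing order. Suppose the list passes from $S$ to $S'$ at consecutive entries $i<j$, and later back to $S$ at consecutive entries $i'<j'$. By c), $y_j>y'_j$ and $y_{j'}<y'_{j'}$. Then b) on $[i,j]$ gives $x_i<x'_i$, whereas b) on $[i,j']$ gives $x_i>x'_i$, a contradiction.

So on any three indices, the membership patterns $101$ and $010$ cannot both occur in $\mathcal F_k$. The Sauer--Shelah lemma \cite{S72} states that a family of subsets of $[1,k]$ missing some pattern on every triple has at most $1+k+\binom k2$ members.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:rounds}]
We use three deterministic parallel algorithms, each running in $O(\log^2M)$ time on $O(M)$ processors. They sort $M$ numbers (Cole \cite{C88}), compute the convex hull of $M$ points in the plane, or dually the envelope of $M$ lines (Aggarwal et al.\ \cite{ACGOY88}), and compute the convex hull of $M$ points in $\mathbb R^3$ (Amato and Preparata \cite{AP92}). Their primitive tests are signs of polynomials of bounded degree in a bounded number of input coordinates. On inputs affine in $c$, each therefore has $\tO(M)$ work and $\tO(1)$ rounds. Independent computations can share their rounds.

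\medskip
\textbf{\textit{Step 1. For a segment of $m$ blocks, $\mathcal F_m$ can be computed with $\tO(m^3)$ work and $\tO(m)$ rounds.}}

We store a set $S\in\mathcal F_k$ only through its cardinality and the point $P_S=(g(S),Q(S),U_k(S))$. Its value at $(x,y)$ is the scalar product of $P_S$ with $(1,xy,y)$. Deleting $k$ from $\Sigma_k(x,y)$ leaves $\Sigma_{k-1}(x,y)$ or $\Sigma_{k-1}(x,q_ky)$. So $\mathcal F_k$ is contained in the family of $O(k^2)$ \emph{candidates} $S$ and $S\cup\{k\}$, with $S\in\mathcal F_{k-1}$. Each candidate point is obtained in constant time. We remove repeated points by sorting.

We claim that $\mathcal F_k$ corresponds exactly to the candidate points that are the unique maximizer in some strictly positive direction. Let $S=\Sigma_k(x,y)$. If $y=0$, then $S=[1,k]$ is the only maximizing set. If $y>0$, any other maximizing set is a proper subset of $S$, so it has smaller gain and larger $X_k$. A slight decrease of $y$ then makes $S$ the only one. In both cases uniqueness persists at some nearby $x,y>0$. Conversely, a candidate point that is the unique maximizer in direction $(1,xy,y)$ is the point of $\Sigma_k(x,y)$. No other set has this point, as it would be a proper subset with the same gain. This proves the claim.

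To find these points, compute the convex hull of the candidates after a symbolic perturbation into general position, which costs a constant factor (Edelsbrunner and M\"ucke \cite{EM90}). Keep a vertex $P$ if some strictly positive direction strictly prefers $P$ to all its neighbors on the hull, using unperturbed coordinates.

Every wanted point passes this test. Conversely, if $P$ passes, it does so for an open set of directions. In each of them, $P$ is a maximizer after every sufficiently small perturbation, and hence also without perturbation. Distinct points tie only on a plane of directions, so $P$ is the unique maximizer in one of these directions.

With the first coordinate of the direction set to $1$, the test is a system of strict linear inequalities in two variables. It is decided by comparing an upper and a lower envelope of lines. The graph of the hull is planar, so all these systems have total size $O(k^2)$. Each $k\le m$ thus takes $\tO(m^2)$ work and $\tO(1)$ rounds.

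\medskip
\textbf{\textit{Step 2. Given $\mathcal F_m$ and the sorted pieces of $\Phi$, the pieces of \eqref{eq:seg} can be computed with $\tO(n+m^3)$ work and $\tO(1)$ rounds.}}

Here $\Phi=\Phi_{\mathcal B}$ for some family $\mathcal B$, and $\mathcal B$ and the segment have at most $n$ blocks together. Put $\Psi_S(x)=g(S)+\Phi(X_m(S,x))$. Apply Proposition \ref{P:mono} to
\[
g(S)+g(J)+Q(J)X_m(S,x),\qquad S\subseteq[1,m],\quad J\subseteq\mathcal B.
\]
If $(\sigma(x),J)$ is the largest maximizer, then $\sigma(x)$ is the largest set maximizing $\Psi_S(x)$, and it shrinks as $x$ grows. Also $\sigma(x)=\Sigma_m(x,Q(J))\in\mathcal F_m$. So we can find $\sigma(x)$ by evaluating $\Psi_S(x)$ for all $S\in\mathcal F_m$, with simultaneous binary searches, and taking the maximizer of largest cardinality. This takes $\tO(m^2)$ work and $\tO(1)$ rounds. For large $x$ the set $\sigma(x)$ is empty, and we put $\sigma(\infty)=\emptyset$.

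We subdivide $[0,\infty]$ recursively. An interval $[u,v]$ is \emph{final} if $|\sigma(u)|=|\sigma(v)|$, or if no $\Psi_S$ with $S\in\mathcal F_m$ has a corner in $(u,v)$.

In any other interval, the corners of each $\Psi_S$ are the preimages of a contiguous range of corners of $\Phi$, which binary search identifies. There are none if $Q(S)=0$. Take the median corner of each $\Psi_S$ in $(u,v)$, weighted by the length of its range, and split the interval at the weighted median of these points. Counting with multiplicity, at least a quarter of the corners lie at or below the splitting point, and at least a quarter at or above it. So each open part contains at most three quarters of them, and the recursion has depth $O(\log n)$.

Since $|\sigma|$ is monotone, at most $m$ intervals are split at each depth. Treating the intervals of one depth simultaneously takes $\tO(m^3)$ work and $\tO(1)$ rounds in all.

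On a final interval of the first kind, $\sigma$ is constant and we copy the pieces of $\Psi_{\sigma(u)}$. Each interior corner copied is a corner of \eqref{eq:seg}, so there are at most $n$ of them overall. On each of the $\tO(m)$ final intervals of the second kind, we compute the envelope of $O(m^2)$ lines. Finally, we unite adjacent pieces of equal slope and subtract $\sum_t\delta_t$. All slopes are independent of $c$, and all intercepts and corners are affine in $c$.

\medskip
\textbf{\textit{Step 3. A join or an extension of functions given by their pieces takes $\tO(n)$ work and $\tO(1)$ rounds.}}

For an extension, form $\Phi(x+\delta)-\delta$ and discard the pieces to the left of $0$. For a join, read off the numbers $(g,q)$ of the two separated families: by \eqref{eq:prefix}, they are the differences of intercepts and the ratios of slopes of consecutive pieces. Sort all these blocks by $b$. By Propositions \ref{P:order} and \ref{P:rules}, the function of the join is the upper envelope on $[0,\infty)$ of the lines $g(J)+xQ(J)$ over the prefixes $J$.

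\medskip
\textbf{\textit{Step 4. The whole tree.}}

Let $m=\lceil n^{1/3}\rceil$. Call a node of the construction tree \emph{small} if it has at most $m$ customers, and \emph{large} otherwise. The maximal small nodes have disjoint sets of customers. Running \textsc{TreeFuse} on all of them simultaneously gives their families, with at most $n$ blocks in total, using $\tO(n)$ work and $\tO(m)$ rounds.

There are fewer than $n/m$ minimal large nodes, and hence fewer than $n/m$ nodes with two large children. We treat the latter by Step 3.

The other large nodes form $O(n/m)$ paths. Each path starts from the function of a large node below it, or from the function $\Phi(x)=x$ of the empty instance. Along the path, the function undergoes only extensions and joins with small instances. By Proposition \ref{P:rules}, such a join can be made one block at a time. After combining consecutive extensions, the paths can therefore be cut into $O(n/m)$ segments of at most $m$ blocks each, and $O(n/m)$ single extensions.

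Step 1 does not use the function below a segment, so we apply it to all segments simultaneously. This takes $\tO(nm^2)$ work and $\tO(m)$ rounds. We then proceed from the bottom up, with $O(n/m)$ applications of Steps 2 and 3, and return the value $\Phi(0)$ at the root. The total work is $\tO(nm^2+n^2/m)=\tO(n^{5/3})$, and the number of rounds is $\tO(m+n/m)=\tO(n^{2/3})$.
\end{proof}

\end{document}
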